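# Approximation thresholds for submodular interdiction games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a submodular interdiction game, a leader removes items and a follower then maximizes a monotone submodular function over the rest. Existing methods solve these games through a sequence of single level integer programs. We determine what polynomially many such programs can guarantee. One program gives the ratio $e/(e-1)$, and we prove that every smaller ratio is $\Sigma_2^p$-hard. This holds already for maximal covering interdiction with unit profits and unit costs. Thus, unless the polynomial hierarchy collapses, no polynomial number of interdiction cuts or exact follower solves improves the guarantee.

We also determine what is possible without an integer programming solver. Let the follower have a cardinality constraint, let the leader exceed her budget by a factor $\beta>1$, and put $\lambda=1-1/\beta$. The best ratio attainable in polynomial time with value queries is exactly $1/(\lambda(1-e^{-1/\lambda}))$, up to an arbitrarily small error.

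## 1 Introduction and Problem Definition

Interdiction games measure how far a limited attack can degrade a system whose operator reacts optimally. In covering location and in marketing, the operator's objective has diminishing returns. Tanınmış and Sinnl (2021) introduced interdiction games with such objectives and solved them by branch-and-cut. Their *submodular interdiction cuts* (SICs) bound the follower's value from below, and their experiments show large gains from strengthening these cuts.

This raises the question of how far such an approach can go. Hardness of exact optimization does not answer it, because a few good cuts might always bring the gap down to one percent. NP-hardness of approximation does not answer it either, because the method already solves NP-hard problems as subroutines. We answer the question by finding the precise accuracy at which the bilevel structure becomes unavoidable.

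### 1.1 Problem Definition

Let $N$ be a set of $n$ items, and let $z:2^N\to\mathbb R_{\ge0}$ be non-decreasing and submodular with $z(\emptyset)=0$. The leader chooses a point of $X=\{x\in\{0,1\}^n:Ax\le b\}$, where $A$ and $b$ are non-negative and rational. This removes the items $N_x=\{i:x_i=1\}$. The problem is

$$\Phi^*=\min_{x\in X}\Phi(x),\qquad \Phi(x)=\max\{z(S):S\subseteq N\setminus N_x,\ |S|\le B\}.$$

Both applications of Tanınmış and Sinnl have this form, with the single leader constraint $\sum_i x_i\le k$. In the *weighted maximal covering interdiction game* (WMCIG), each item covers an explicitly given set of customers, and $z(S)$ is the total profit of the customers covered by $S$. The *bipartite inference interdiction game* (BIIG) contains the WMCIG with unit profits, as the case where all activation probabilities equal one.

An **$(\alpha,\beta)$-solution** is a binary vector $x$ with $Ax\le\beta b$ and $\Phi(x)\le\alpha\Phi^*$. Here $\beta\ge1$ is a fixed rational, and we write $\delta=1/\beta$ and $\lambda=1-\delta$.

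A **solver-based algorithm** runs in polynomial time with an NP oracle. Equivalently, it may solve polynomially many mixed-integer programs of polynomial size exactly. In this model $z$ is integer valued and can be evaluated in polynomial time from the input. A **value-query algorithm** accesses $z$ only by evaluating it.

### 1.2 Contribution and Outline

Our main result is that, with the true budget, the approximation threshold of solver-based algorithms is exactly $e/(e-1)$. Going below it is $\Sigma_2^p$-hard for the WMCIG and the BIIG, and hence for the general model with follower knapsack constraints. The same barrier applies to every checkable family of interdiction cuts, however the cuts are selected.

The hardness persists under every constant enlargement of the budget. It holds for all ratios below $1/h(\lambda)$, where

$$h(\lambda)=1-\max_{m\in\mathbb N}m\lambda(1-\lambda)^m\quad(0<\lambda<1),\qquad h(0)=1-1/e.$$

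The maximum is attained at $m=\lfloor1/\lambda\rfloor$, and $h$ is continuous on $[0,1)$.

Our second result is the exact threshold of polynomial-time value-query algorithms for every $\beta>1$. The table summarizes the ratios. For solver-based algorithms with $\beta>1$, our two bounds are close but do not match.

| $\beta$ | $\Sigma_2^p$-hard below | Attained with a solver | Value-query threshold |
|---|---|---|---|
| general | $1/h(\lambda)$ | $1/(1-\delta e^{-\delta})$ | $1/(\lambda(1-e^{-1/\lambda}))$ |
| 1 | 1.582 | 1.582 | unbounded |
| 1.5 | 1.421 | 1.520 | 3.157 |
| 2 | 1.333 | 1.435 | 2.313 |
| 4 | 1.231 | 1.242 | 1.811 |

Section 2 gives the solver-based algorithm, and Section 3 proves the hardness result. Section 4 establishes the value-query threshold. Section 5 lists open questions.

### 1.3 Previous and Related Work

Exact $\Sigma_2^p$-completeness is known for knapsack interdiction (Caprara et al., 2014), for covering problems with edge interdiction (Fröhlich and Ruzika, 2021), and for broad classes of interdiction problems (Grüne and Wulf, 2023, 2025). Such results need not extend to approximation. Knapsack interdiction, for example, has an approximation scheme (Chen et al., 2022). Feige (1998) proved that the follower's covering problem is NP-hard to approximate beyond $1-1/e$, which places no restriction on solver-based algorithms.

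Inapproximability at higher levels of the hierarchy was studied by Ko and Lin (1995), Umans (1999), and Mossel and Umans (2002), and the use of codes for this purpose comes from that line of work. Our setting adds an obstacle. The leader may delete any items, including those that encode the follower's proof.

Our reduction uses the partition systems of Feige (1998) and a test in the spirit of decodable PCPs (Dinur and Harsha, 2013). The test is analyzed by conditioning, as in Feige and Kilian (2000), with a sampling property like that of Moshkovitz (2014). We randomize proofs by permuting colors (Goldreich et al., 1991), and Feige and Kilian (1998) earlier used randomized proofs for inapproximability. Here randomization is combined with concentration of measure, so that a nearly correct proof survives the deletion of almost all items.

Trading budget against objective value goes back to Burch et al. (2003) and was developed by Chestnut and Zenklusen (2017). For linear objectives, Chen et al. (2022) obtain $(\alpha_0/\lambda,\beta)$-solutions from an $\alpha_0$-approximation for the follower, and we use the same kind of threshold rounding in Section 2. With $\alpha_0=e/(e-1)$, their formula would suggest the ratio 3.164 at $\beta=2$, whereas the true threshold is 2.313. Our value-query algorithm modifies continuous greedy (Calinescu et al., 2011). The matching lower bound combines constructions of Nemhauser and Wolsey (1978) and Svitkina and Fleischer (2011).

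## 2 Approximation by Single Level Problems

### 2.1 Preliminaries on Submodular Functions

Write $\rho_i(S)=z(S\cup\{i\})-z(S)$. For all $S,T\subseteq N$ we have (Nemhauser et al., 1978)

$$z(T)\le z(S)+\sum_{i\in T}\rho_i(S).\tag{1}$$

Order a set $\hat S$, and let $r_i$ be the marginal gain of $i$ with respect to its predecessors. These are the coefficients of the improved SIC of Tanınmış and Sinnl (2021). Telescoping and submodularity give

$$\sum_{i\in\hat S}r_i=z(\hat S),\qquad z(S)\ge\sum_{i\in S}r_i\quad(S\subseteq\hat S).\tag{2}$$

### 2.2 A Solver-Based Algorithm

**Theorem 1.** *For every $\beta\ge1$, a solver-based algorithm finds a $\big(1/(1-\delta e^{-\delta}),\beta\big)$-solution.*

*Proof.* Solve the single level problem

$$\bar\Phi=\min\Big\{z(S)+B\max_{i\notin N_x}\rho_i(S):x\in X,\ S\subseteq N\Big\},$$

where an empty maximum is zero. By (1), its optimal vector $x^0$ satisfies $\Phi(x^0)\le\bar\Phi$.

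Let $W\le\bar\Phi$ and $x\in X$. Whenever $z(S)<W$, some item outside $N_x$ has marginal gain at least $(W-z(S))/B$. Completing $S$ greedily therefore gives

$$W-\Phi(x)\le(W-z(S))^+\,e^{|S|/B-1}\qquad(S\subseteq N\setminus N_x,\ |S|\le B).\tag{3}$$

Taking $S=\emptyset$ and $W=\bar\Phi$ settles the case $\beta=1$.

Let $\beta>1$ and $\gamma=1-\delta e^{-\delta}$. For an integer $W\ge1$, we describe a procedure that either fails or returns a binary $x$ with $Ax\le\beta b$ and $\Phi(x)<W$. It does not fail when $\gamma W>\Phi^*$. Binary search on $W$ then yields $\Phi(x)\le\Phi^*/\gamma$.

If $W>\bar\Phi$, return $x^0$. Otherwise suppose that $\gamma W>\Phi^*$, and fix an optimal $x^*$. Given a rational point $\bar x$, we either finish or separate $\bar x$ strictly from $x^*$.

Separation is immediate unless $\bar x\in[0,1]^n$ and $A\bar x\le b$. In that case, let $x$ be the indicator vector of $\{i:\bar x_i>\delta\}$, so that $Ax\le\beta b$. Solve the follower's problem, and return $x$ if $\Phi(x)<W$. Otherwise we obtain $\hat S$ with $|\hat S|\le B$, $z(\hat S)\ge W$, and $\bar x_i\le\delta$ on $\hat S$.

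Put $v_i=r_i/z(\hat S)$ and $q_i=(v_i/\delta-1/B)^+$. Then $\sum_{i\in\hat S}q_i\ge\lambda/\delta$, so $\bar x$ satisfies

$$\sum_{i\in\hat S}q_i(1-\bar x_i)\ge\lambda^2/\delta.$$

Suppose that $x^*$ satisfies this inequality too. Let $S=\{i\in\hat S:q_i>0,\ x_i^*=0\}$ and $p=|S|/B$. Then

$$1-\sum_{i\in S}v_i\le1-\lambda^2-\delta p=\delta(2-\delta-p)\le\delta e^{1-\delta-p}.$$

Now (2) and (3) give $W-\Phi^*\le W\delta e^{-\delta}$, a contradiction. Hence the inequality separates $\bar x$ from $x^*$.

With a separation oracle for the polytope $\{x^*\}$, the ellipsoid method finds $x^*$ in polynomial time (Grötschel et al., 1988). Since $x^*$ cannot be separated from itself, the procedure returns within this time bound. If it does not, we declare failure. ∎

**Remark 1.** For $\beta=1$, the ratio $e/(e-1)$ also holds when the follower has one knapsack constraint. It suffices to minimize over $x\in X$ the value returned by the algorithm of Sviridenko (2004).

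## 3 Hardness of the Maximal Covering Interdiction Game

Given a Boolean circuit $\varphi(a,\xi)$, call $\xi$ a *witness* for $a$ if $\varphi(a,\xi)=1$. It is $\Sigma_2^p$-complete to decide whether some $a$ has no witness. In the next theorem, $\lambda$ is a free parameter.

**Theorem 2.** *Fix $\lambda,\varepsilon\in(0,1)$. From $\varphi$ one can construct in polynomial time a weighted covering instance with total profit one, item set $N$ and follower budget $B$, such that the following hold.*

*(i) If some $a$ has no witness, then there is $T\subseteq N$ with $|T|\ge\lambda|N|$ in which every set of at most $B$ items has value at most $h(\lambda)+\varepsilon$.*

*(ii) If every $a$ has a witness, then every $T\subseteq N$ with $|T|\ge\varepsilon|N|$ contains a set of at most $B$ items with value at least $1-\varepsilon$.*

The idea is as follows. Each item carries one *symbol* and many fragments of a proof. The leader announces $a$ by leaving only the items whose symbols lie in a set $T_a$. To cover nearly everything, the follower must prove that every $a$ correlated with the symbols in use has a witness. Deleting items according to their proof fragments does not help the leader, because changing a few fragments usually reaches a surviving item.

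Fix a rational $\eta\in(0,\varepsilon/3]$ with $\lambda+4\eta<1$ and $h(\lambda+4\eta)+\eta\le h(\lambda)+\varepsilon$. Constants $\zeta,\kappa,m,c,r,t,R$ will be chosen in this order, depending only on $\lambda$ and $\varepsilon$.

### 3.1 Encoding the Leader's Decision

**Proposition 1.** *There are a set $\Omega$ of polynomial size and subsets $T_a\subseteq\Omega$ with $\lambda\le|T_a|/|\Omega|\le\lambda+\eta$ that have the following property. Given $W\subseteq\Omega$ with $|W|\ge\eta|\Omega|$, one can list in polynomial time all $a$ with $|W\cap T_a|>(\lambda+2\eta)|W|$.*

*Proof.* Fix a prime $p\ge1/\eta$. By Guruswami and Sudan (2000), there is a polynomial-time code $a\mapsto C(a)\in\mathbb F_p^\ell$ for which all messages whose codewords agree with a given word in at least $(1+\eta^2)\ell/p$ positions can be listed in polynomial time. Choose $I\subseteq\mathbb F_p$ of size $\lceil\lambda p\rceil$, and set

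$$\Omega=[\ell]\times\mathbb F_p,\qquad T_a=\{(i,C(a)_i+s'):i\in[\ell],\ s'\in I\}.$$

Let $P_s=\{i:(i,s)\in W\}$. If $a$ has to be listed, then

$$\sum_{s\in\mathbb F_p}\sum_{s'\in I}\Big(|\{i\in P_s:C(a)_i=s-s'\}|-\frac{|P_s|}p\Big)>\eta|W|\ge\eta^2\ell p.$$

Some term exceeds $\eta^2\ell/p$. Thus $C(a)$ has the required agreement with a word that is constant on some $P_s$ and constant on its complement. Decode these at most $p^3$ words and test each candidate. ∎

By adding dummy bits to $a$, we may assume that $|\Omega|$ exceeds any prescribed constant. Put $M=\lceil\eta|\Omega|\rceil$. A word $w\in\Omega^M$ is *certified* if its entries are distinct and every $a$ listed for its set of entries has a witness.

In case (ii), every word with distinct entries is certified. In case (i), fix $a^*$ without a witness and write $T^*=T_{a^*}$. A certified word then has at most $(\lambda+2\eta)M$ entries in $T^*$.

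### 3.2 A Constraint System for Certified Words

Let $\mathbb F$ be the field with $2^\kappa$ elements, and embed $\Omega$ in $\mathbb F^d$. The *table* of a word $w$ has the value $\langle w_j,y\rangle$ in *cell* $(j,y)$, for $y\in\mathbb F^d$.

Consider a polynomial-size circuit that takes a table and a list of witnesses. It accepts if the table is that of a word which these witnesses show to be certified. Choose $d$ so that the table has polynomial size and makes up at least half of the input bits.

We use the assignment tester theorem (Dinur and Reingold, 2006; Dinur, 2007). It converts a circuit, in polynomial time, into a 3-CNF formula on the input bits and auxiliary bits. Every accepted input extends to a satisfying assignment. If an input differs from every accepted input in at least a fraction $\theta\le1$ of its bits, then every extension falsifies at least a fraction $c_0\theta$ of the clauses, where $c_0>0$ is absolute.

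Apply the standard reduction from 3-CNF formulas to 3-coloring. The graph has a vertex $\top$ and a vertex for each Boolean variable, and a variable is read as true if its vertex has the color of $\top$. Each clause has a subgraph of constant size, consisting of the palette triangle, its variable triangles and its clause gadget. A coloring that is proper on this subgraph makes the clause true. Conversely, each satisfying assignment comes from a proper coloring in which $\top$ and the true variables have color 1 and the false variables have color 2. We list the edges of the clause subgraphs with repetitions, equally many for each clause.

Take $R$ disjoint copies of the table and the graph. The *slots* are the elements of $J=[R]\times[M]$, so the cells are now $J\times\mathbb F^d$. The *variables* of our system are the cells, with values in $\mathbb F$, and the vertices, with values in $\{1,2,3\}$.

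A *constraint* consists of a cell, one of its $\kappa$ bits, and a listed edge. The cell and the edge may lie in any copies. Let $\mathcal Q$ be the set of all constraints. A constraint has five positions: the cell, the vertex of the chosen bit, the vertex $\top$ of the cell's copy, and the two ends of the edge.

A *label* is an element $(\nu,\pi,\pi')$ of $\Lambda=\mathbb F\times S_3\times S_3$. It prescribes the five values

$$\nu,\quad\pi(2-\text{chosen bit of }\nu),\quad\pi(1),\quad\pi'(1),\quad\pi'(2).$$

An assignment $f$ *violates* a constraint if no label prescribes the five values of $f$. Let $\operatorname{viol}(f)$ be the fraction of violated constraints. Below, $O(\cdot)$ hides absolute constants only.

**Proposition 2.** *In case (i), every assignment $f$ has an associated word $w(f)\in\Omega^J$ with at most a fraction $\lambda+2\eta$ of its entries in $T^*$, whose table differs from $f$ in a fraction $O(\kappa\operatorname{viol}(f))$ of the cells.*

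*Proof.* At most a fraction $\operatorname{viol}(f)$ of the listed edges is monochromatic. Moreover, the table read from the colors differs from $f$ in at most a fraction $\kappa\operatorname{viol}(f)$ of the cells.

Consider a copy in which a fraction $\theta$ of the listed edges is monochromatic. A fraction $O(\theta)$ of its clauses is false, so the input read from its colors is within relative distance $O(\theta)$ of an accepted input. Its table thus differs from that of a certified word in a fraction $O(\kappa\theta)$ of the cells, and we use this word for the copy. If the circuit accepts no input, then $\theta$ is at least an absolute constant, and any word outside $T^*$ serves. Averaging over the copies proves the claim. ∎

### 3.3 A Test That Reads One Symbol

A *question* is an element $u=(j;q_1,\dots,q_r)$ of $U=J\times\mathcal Q^r$. An *answer* $(\sigma,\gamma)\in\Omega\times\Lambda^r$ gives a symbol for slot $j$ and a label for each constraint. A *test* consists of the following independent uniform choices:

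1. A question $u=(j;q_1,\dots,q_r)$.
2. A sequence of $m+c$ distinct indices in $[r]$, whose constraints we call $q'_1,\dots,q'_{m+c}$.
3. A position in each of $q'_1,\dots,q'_m$. In the other $c$ constraints we use the position of the cell.
4. An index $i\in\{m+1,\dots,m+c\}$ and a point $y\in\mathbb F^d$.

The *view* $v=(v_1,\dots,v_{m+c})$ lists the variables at the chosen positions, except that $v_i=(j,y)$. An answer produces a *transcript* $\tau\in\Sigma^{m+c}$, where $\Sigma=\mathbb F\sqcup\{1,2,3\}$. It lists the values that the labels prescribe at these positions, except that $\tau_i=\langle\sigma,y\rangle$.

The last $c$ entries of $v$ are independent uniform cells, independent of the first $m$ entries. The index $i$ is independent of $v$.

**Proposition 3.** *For every $\zeta>0$ there are $\kappa,m,c,r$, independent of $R$ and $\varphi$, such that the following holds in case (i). Let the questions be answered by any randomized rule that uses only symbols in $T^*$, and let $g$ be any map from views to transcripts. Then there are sets $I(v)\subseteq\{m+1,\dots,m+c\}$ with*

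$$\Pr\big(|I(v)|>(\lambda+3\eta)c\big)\le\zeta,\qquad\Pr\big(\tau=g(v),\ i\notin I(v)\big)\le\zeta.$$

*Proof.* For $l\le m$, put $K_l=(v_{\le l},\tau_{\le l})$.

*Step 1: a prefix of the transcript is nearly independent of the rest of the test.* For $l<m$, let $D_l$ consist of $q'_{l+1},\dots,q'_m$, their chosen positions, and the last $c$ entries of $v$. We claim that, for sufficiently large $c\ge m$ and then sufficiently large $r$,

$$\mathbb E\sum_{\bar\tau\in\Sigma^l}\big|\Pr(\tau_{\le l}=\bar\tau\mid v_{\le l},D_l)-\Pr(\tau_{\le l}=\bar\tau\mid v_{\le l})\big|\le\frac1m.\tag{4}$$

Fix $\bar\tau$, and condition on the first $l$ indices, their constraints and their positions. These are independent of $D_l$. Let $F\in[0,1]$ be the probability of $\tau_{\le l}=\bar\tau$ given also $u$. It is a function of $j$ and of $r-l$ independent constraints. Put $F_0(j)=\mathbb E[F\mid j]$.

Given $D_l$, the slot $j$ is a uniform choice among the slots of $c$ independent uniform cells. Hence $\mathbb E[F_0\mid D_l]$ has variance at most $1/c$.

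For an index set $H$, let $q_H$ denote its constraints. For disjoint sets $H$, the functions $\mathbb E[F-F_0\mid j,q_H]$ are projections of $F-F_0$ onto orthogonal subspaces, so their squared norms sum to at most one. The set of remaining chosen indices is distributed as a random member of a random family of $r'=\lfloor(r-m)/(m+c)\rfloor$ disjoint sets. By Jensen's inequality, $\mathbb E[F-F_0\mid D_l]$ therefore has second moment at most $1/r'$.

Averaging over the conditioning, given $v_{\le l}$, bounds the left side of (4) by $|\Sigma|^m(c^{-1/2}+r'^{-1/2})$. This proves the claim.

Inequality (4) remains true if $D_l$ is replaced by a function of $D_l$. It also says that the law of $(K_l,D_l)$ is within $\ell_1$-distance $1/m$ of the product of its marginals.

*Step 2: some prefix nearly determines the next value.* Let $p_l$ and $p_l'$ be the conditional probabilities of the realized $\tau_{\le l}$, given $v_{\le l}$ and given $v_{\le l+1}$, respectively. By (4), $\mathbb E|p_l'-p_l|\le1/m$.

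For a value $K$ of $K_l$, let $f_K$ assign to each variable the most likely value of $\tau_{l+1}$, given $K_l=K$ and given that $v_{l+1}$ is this variable. Ties and events of probability zero are resolved arbitrarily. Define

$$\Delta_l=\mathbb E\big[p_l\,\mathbf 1\{\tau_{l+1}\ne f_{K_l}(v_{l+1})\}\big].$$

The ratio $p_{l+1}/p_l'$ is the conditional probability of the realized $\tau_{l+1}$. It is at most $1/2$ when $\tau_{l+1}\ne f_{K_l}(v_{l+1})$. Consequently,

$$\mathbb E p_{l+1}\le\mathbb E p_l-\Delta_l/2+1/m.$$

Since $p_0=1$, there is an $l<m$ with $\Delta_l\le4/m$. Fix this $l$, and write $K=K_l$ and $w^K=w(f_K)$.

*Step 3: likely transcripts agree with the table of $w^K$.* If $f_K$ violates $q'_{l+1}$, then the label of that constraint differs from $f_K$ in one of its five positions. Hence (4) gives

$$\mathbb E[p_l\operatorname{viol}(f_K)]\le5\Delta_l+1/m=O(1/m).$$

Proposition 2 and another application of (4) now give

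$$\mathbb E\big[p_l\,\mathbf 1\{f_K\text{ differs from the table of }w^K\text{ at the cell of }q'_{l+1}\}\big]=O(\kappa/m).\tag{5}$$

Let $\operatorname{dis}(v,\tau)$ be the fraction of the last $c$ coordinates in which $\tau$ differs from the table of $w^K$, where $K=(v_{\le l},\tau_{\le l})$. Fix $i'>m$. Given $i\ne i'$, the triple $(K,v_{i'},\tau_{i'})$ has the law of $(K,v_{l+1},\tau_{l+1})$ given that the chosen position of $q'_{l+1}$ is its cell. With (5), this shows that

$$\mathbb E[p_l\operatorname{dis}(v,\tau)]\le1/c+5\Delta_l+O(\kappa/m)=O(\kappa/m).$$

We have $\Pr(\tau\mid v)\le\Pr(\tau_{\le l}\mid v)$, and by (4) the right side differs from $p_l$ by at most $1/m$ in expectation. Therefore

$$\mathbb E_v\sum_\tau\Pr(\tau\mid v)^2\operatorname{dis}(v,\tau)=O(\kappa/m).\tag{6}$$

*Step 4: decoding the symbol.* Let $E_1$ be the event that $\tau=g(v)$ and $\tau_i\ne\langle w_j^K,y\rangle$. Since $i$ is uniform given $v$,

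$$\Pr(E_1\mid v)\le\min\{\Pr(g(v)\mid v),\operatorname{dis}(v,g(v))\}\le\big(\Pr(g(v)\mid v)^2\operatorname{dis}(v,g(v))\big)^{1/3}.$$

By (6) and concavity, $\Pr(E_1)=O((\kappa/m)^{1/3})$.

Let $E_2$ be the event that $\sigma\ne w_j^K$ and $\langle\sigma,y\rangle=\langle w_j^K,y\rangle$. The point $y$ is independent of $(j,\sigma,K)$, so $\Pr(E_2)\le2^{-\kappa}$. Choose $\kappa$ and then $m$ so that $\Pr(E_1)+\Pr(E_2)\le\zeta$.

For a view $v$, take $K=(v_{\le l},g(v)_{\le l})$. Let $I(v)$ consist of those $i'>m$ for which the entry of $w^K$ at the slot of $v_{i'}$ lies in $T^*$. If $\tau=g(v)$ and neither $E_1$ nor $E_2$ occurs, then $w_j^K=\sigma\in T^*$, and so $i\in I(v)$. This proves the second bound.

Given $v_{\le l}$, there are at most $|\Sigma|^m$ possible words $w^K$, and the last $c$ slots are independent and uniform. By Proposition 2 and Hoeffding's inequality, the first probability is at most $|\Sigma|^me^{-2\eta^2c}$. This is at most $\zeta$ for large $c$. ∎

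### 3.4 The Covering Instance

A *customer* is a view $v$ together with one test $\omega_\tau$ with view $v$ for each $\tau\in\Sigma^{m+c}$. Its profit is $\Pr(v)\prod_\tau\Pr(\omega_\tau\mid v)$, so the profits sum to one. A question–answer pair covers this customer if, for some $\tau$, the test $\omega_\tau$ asks this question and the answer produces $\tau$ in that test.

Given a set of pairs, let $s_\tau(v)$ be the probability that some pair in the set produces $\tau$ in a random test with view $v$. By independence, the covered profit is

$$\mathbb E_v\Big[1-\prod_\tau\big(1-s_\tau(v)\big)\Big].\tag{7}$$

The *items* are the elements of $N=\Omega\times(U\times\Lambda^r)^t$. The item $(\sigma;(u_1,\gamma_1),\dots,(u_t,\gamma_t))$ covers every customer covered by one of the $t$ pairs $(u_s,(\sigma,\gamma_s))$. We take $R$ divisible by $t$ and set $B=|U|/t$. All exponents are constants, so the construction takes polynomial time.

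*Proof of Theorem 2(i).* Choose $\zeta$ with $\zeta+2\sqrt\zeta/\eta\le\eta$, and take the constants of Proposition 3. Let $T$ consist of the items whose symbol lies in $T^*$.

Consider at most $B$ items of $T$, and let $\mathcal A_u$ be the set of answers they give to question $u$. Then

$$\mathbb E_v\sum_\tau s_\tau(v)\le\mathbb E_u|\mathcal A_u|\le1.$$

Answer $u$ by a uniform element of $\mathcal A_u$, or arbitrarily with a symbol in $T^*$ if this set is empty. Apply Proposition 3 with $g(v)$ maximizing $s_\tau(v)$. For $L=\zeta^{-1/2}$,

$$s_{g(v)}(v)\le\frac{|I(v)|}c+\Pr(|\mathcal A_u|>L\mid v)+L\Pr(\tau=g(v),\ i\notin I(v)\mid v).$$

The last two terms have total expectation at most $2\sqrt\zeta$. Thus, outside a set of views of probability at most $\eta$, every $s_\tau(v)$ is at most $\lambda'=\lambda+4\eta$.

Let $\psi$ be the piecewise linear function with $\psi(s\lambda')=1-(1-\lambda')^s$ for $s=0,1,\dots$. It is increasing and concave, and $\psi(1)=h(\lambda')$. Among vectors with entries in $[0,\lambda']$ and a given sum, the concave function $\sum_\tau\log(1-s_\tau)$ is minimized at a vertex. There all entries but one equal $0$ or $\lambda'$. Hence

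$$1-\prod_\tau(1-s_\tau)\le\psi\Big(\sum_\tau s_\tau\Big).$$

By Jensen's inequality, (7) is at most $h(\lambda')+\eta\le h(\lambda)+\varepsilon$. ∎

*Proof of Theorem 2(ii).* Let $|T|\ge\varepsilon|N|$. Call a symbol *good* if $T$ contains at least a fraction $\varepsilon/2$ of the items with that symbol. At least a fraction $\varepsilon/2$ of the symbols is good, so we can choose a set $W$ of $M$ good symbols.

Independently in each copy, fill the slots with a uniformly random ordering of $W$. This word is certified. Take a corresponding proper coloring, as described in Section 3.2, and apply an independent uniform permutation $\pi$ to its colors. This defines a word $w\in\Omega^J$ and an assignment $f$.

The *honest label* of a constraint consists of the value of its cell, the permutation $\pi$ of the cell's copy, and the permutation sending $1,2$ to the colors at the ends of its edge. The *honest answer* to $(j;q_1,\dots,q_r)$ consists of $w_j$ and the honest labels. In every test, it produces the transcript $f(v)$. Since (7) is at least $\mathbb E_v s_{f(v)}(v)$, it suffices to find $B$ items of $T$ that contain the honest answers to a fraction $1-\varepsilon$ of the questions.

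Each $\sigma\in W$ occupies one slot in each copy. The questions with honest symbol $\sigma$ thus correspond to $[R]\times\mathcal Q^r$. Order this set uniformly at random, independently of $f$, and cut it into blocks of length $t$. Adding the honest labels gives $B$ items in total, which contain all honest answers. They need not lie in $T$.

We claim that each block is within total variation distance $\eta$ of the uniform distribution on $(U\times\Lambda^r)^t$. A block refers to $t(2r+1)$ copies: one for each slot and two for each constraint. Up to an error $O(t^2r^2/R)$, we may treat its entries as drawn with replacement and condition on these copies being distinct. The same holds for a uniform block.

Given distinct copies, all components are independent. The slots and the permutations in the labels are uniform. Each cell value has the form $\langle\sigma',y\rangle$ with $\sigma'$ uniform in $W$ and $y$ uniform in $\mathbb F^d$. By the leftover hash lemma (Håstad et al., 1999), the pair $(y,\langle\sigma',y\rangle)$ is within distance $\sqrt{2^\kappa/M}$ of uniform. The total distance is therefore at most

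$$O(t^2r^2/R)+tr\sqrt{2^\kappa/M},$$

which is at most $\eta$ once $R$ and $|\Omega|$ are large.

Finally, the bounded differences inequality (McDiarmid, 1989) implies that, for a set of measure $\mu$ in a product of $t$ probability spaces, a random point has Hamming distance more than $\eta t$ from the set with probability at most $e^{-\eta^2t}/\mu$. Choose $t$ with $(2/\varepsilon)e^{-\eta^2t}\le\eta$.

Replace each of our $B$ items by a nearest item of $T$ with the same symbol. With probability at least $1-2\eta$, this changes at most $\eta t$ of its pairs. The expected fraction of honest answers lost is at most $3\eta\le\varepsilon$, so some outcome has the required value. ∎

### 3.5 Consequences for Branch-and-Cut

Consider a family of inequalities in $(w,x)$ that are valid for $\{(w,x):w\ge\Phi(x),\ x\in X\}$. Call the family *checkable* if each member has a derivation of polynomial size that a solver-based algorithm can verify. An SIC, for example, is derived from an ordered follower solution and possibly a list of exchange pairs. The *master problem* of a set of cuts minimizes $w$ subject to these cuts and $x\in X$, with $x$ binary.

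**Theorem 3.** *The following hold for the WMCIG with unit profits, and hence for the BIIG.*

*(a) If a solver-based algorithm finds $(\alpha,\beta)$-solutions for some $\beta\ge1$ and $\alpha<1/h(1-1/\beta)$, then $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$. For $\beta=1$, this covers every $\alpha<e/(e-1)$.*

*(b) Fix a checkable family and $\alpha<e/(e-1)$. If every instance has polynomially many cuts from the family whose master problem has value at least $\Phi^*/\alpha$, then $\Sigma_2^p=\Pi_2^p$.*

*Proof.* By continuity, choose $\lambda'>1-1/\beta$ and $\varepsilon>0$ with

$$\beta(1-\lambda')\le1-\varepsilon,\qquad\alpha(h(\lambda')+\varepsilon)<1-2\varepsilon.$$

Apply Theorem 2 with $\lambda'$ and $\varepsilon$, and set $k=\lfloor(1-\lambda')n\rfloor$. Round each profit down to a multiple of $\varepsilon$ divided by the number of customers. This loses at most $\varepsilon$, and replicating customers then makes all profits equal.

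In case (i), $\Phi^*\le h(\lambda')+\varepsilon$. In case (ii), every $x$ that removes at most $\beta k$ items has $\Phi(x)\ge1-2\varepsilon$. Computing an $(\alpha,\beta)$-solution and evaluating it with the solver distinguishes the two cases. This proves (a).

For (b), take $\beta=1$. Case (ii) can be certified by guessing the cuts and their derivations, verifying them, and checking with the solver that the master problem has value above $h(\lambda')+\varepsilon$. This places a $\Pi_2^p$-complete problem in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. ∎

## 4 The Threshold for Value-Query Algorithms

Throughout this section, $\beta>1$, $\lambda=1-1/\beta$, and $\mu(\lambda)=\lambda(1-e^{-1/\lambda})$.

### 4.1 A Continuous Greedy Algorithm for the Leader

For $y\in\mathbb R_{\ge0}^N$, let $R_y$ contain each item $i$ independently with probability $1-e^{-y_i}$. Put $G(y)=\mathbb E z(R_y)$. Its partial derivatives $g_i(y)=\mathbb E\rho_i(R_y)$ are non-increasing in $y$. We use three facts:

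$$g_i(y+d)\ge e^{-\|d\|_1}g_i(y)\qquad(d\ge0),\tag{8}$$

$$\Phi(x)\le G(y)+B\max_{i\notin N_x}g_i(y),\tag{9}$$

$$G(u)\le\Phi(x)\qquad(u\ge0,\ \|u\|_1\le B,\ u=0\text{ on }N_x).\tag{10}$$

For (8), write $R_{y+d}$ as the union of independent sets $R_y$ and $R_d$, and note that $R_d$ is empty with probability $e^{-\|d\|_1}$. Inequality (9) follows by taking expectations in (1). Inequality (10) follows from pipage rounding (Calinescu et al., 2011), since the inclusion probabilities sum to at most $B$.

The algorithm receives a target value, which we scale to one. It first interdicts the set $H_0$ of items with $z(\{i\})>1$, and fails if this exceeds $b$. It then removes these items from $N$ and subtracts their cost from $b$. For $\varepsilon\in(0,1)$, put

$$\bar t=(1-\varepsilon)(1-e^{-1/\lambda}),\qquad\eta=\bar t/\lceil B/\varepsilon^2\rceil.$$

**Algorithm 1.** Start with $y=0$. For $t=0,\eta,\dots,\bar t-\eta$:

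1. Compute estimates $\hat g_i\in[g_i(y),\,g_i(y)+\varepsilon^2/B]$ by sampling.
2. Set $H=\{i:\hat g_i>(1-t)/B\}$. If $A\mathbf 1_H\le\beta b$, return $H_0\cup H$.
3. Otherwise take a violated row $a$. Set $d_i=\eta a_i/(a(H)\hat g_i)$ for $i\in H$ and $d_i=0$ elsewhere, where $a(H)=\sum_{i\in H}a_i$. Replace $y$ by $y+d$.

If no iteration returns, the algorithm fails.

**Theorem 4.** *For every $\alpha>1/\mu(\lambda)$, a randomized polynomial-time value-query algorithm finds an $(\alpha,\beta)$-solution with high probability.*

*Proof.* All remaining marginal gains lie in $[0,1]$. Polynomially many samples therefore make all estimates correct with high probability, and we assume this.

Each step has $\sum_i d_i\hat g_i=\eta$, so $G(y)\le t$ at the start of iteration $t$. By (9), a returned solution has follower value at most one. It also uses at most $\beta$ times the original budget.

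We show that failure implies $\Phi^*\ge(1-\varepsilon)^3\mu(\lambda)$. We may assume that $\Phi^*\le1$. An optimal $x^*$ then interdicts $H_0$, and its other items fit in the reduced budget.

In each iteration, the violated row satisfies $a(H\cap N_{x^*})\le a(H)/\beta$. Hence there is a vector $0\le d'\le d$ that vanishes on $N_{x^*}$ and has $\sum_i d_i'\hat g_i=\lambda\eta$. Since $1-t\ge\varepsilon$, the definition of $H$ gives

$$\|d\|_1\le\frac{\eta B}{1-t}\le\varepsilon,\qquad\|d'\|_1\le\frac{\lambda\eta B}{1-t},\qquad g_i(y)\ge(1-\varepsilon)\hat g_i\quad(i\in H).$$

Let $u\le y$ be the sum of the earlier vectors $d'$. By (8),

$$G(u+d')-G(u)\ge\sum_i d_i'\,g_i(y+d)\ge(1-\varepsilon)^2\lambda\eta.$$

The final vector $u$ therefore has $G(u)\ge(1-\varepsilon)^2\lambda\bar t=(1-\varepsilon)^3\mu(\lambda)$. Moreover,

$$\|u\|_1\le\lambda B\int_0^{\bar t}\frac{dt}{1-t}\le B.$$

Inequality (10) proves the claim.

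It remains to choose the target. If all items of positive value can be interdicted, we do so. Otherwise $0<z(\{i\})\le\Phi^*\le Bz(\{i\})$ for the most valuable item $i$ left by $x^*$. A geometric grid for each item thus gives polynomially many targets, one of which, say $W$, satisfies

$$\Phi^*<(1-\varepsilon)^3\mu(\lambda)W\le(1+\varepsilon)\Phi^*.$$

Return the solution for the smallest successful target, with $\varepsilon$ sufficiently small. ∎

**Remark 2.** The vector $y$ may grow to about $B/\lambda$ in total, well beyond the follower's budget. The excess supplies replacements for interdicted items, much as the alternative cuts of Tanınmış and Sinnl do. Stopping at $\bar t=1-1/e$ would prove only the bound $\lambda(1-1/e)$.

### 4.2 A Matching Lower Bound

**Theorem 5.** *For every $\alpha<1/\mu(\lambda)$, an algorithm that finds $(\alpha,\beta)$-solutions with constant probability needs $2^{\Omega(n)}$ value queries. This holds even when the leader has a cardinality constraint.*

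*Proof.* Fix a small rational $\eta>0$ and an integer $M$ with $e^{-M}\le\eta$. Put $\lambda'=\lambda+\eta$ and $\nu=\eta/(2M)$. Partition $N$ uniformly at random into sets $T,P,Y$ with $|T|=\lambda'n$ and $|P|=\nu n$. Set $k=(1-\lambda')n$ and $B=\eta\nu n/2$, taking $n$ so that all these numbers are integers.

For $S\subseteq N$, let $s=|S|/B$, and let $s_T,s_P,s_Y$ be the sizes of its three parts divided by $B$. Define

$$f(S)=\int_0^\infty\min\big\{a,\ s_Y+\min\{s_T,\lambda'a+2\eta\}\big\}\,e^{-a}\,da.$$

Each integrand is non-decreasing and submodular, so $f$ is too, and $0\le f\le1$.

Let $\chi(u)=e^{-u}$ for $u\le\eta$, and $\chi(u)=e^{-\eta}(1+\eta-u)^+$ for $u>\eta$. This function is convex and non-increasing. Set

$$z(S)=\min\big\{1-e^{-M},\ 1-\chi(s_P)(1-f(S))\big\}.$$

A product of non-negative, non-increasing, supermodular functions has the same three properties. Hence $z$ is non-decreasing and submodular, and $z(\emptyset)=0$.

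Interdicting $P\cup Y$ shows that

$$\Phi^*\le\int_0^\infty\min\{1,\lambda'a+2\eta\}\,e^{-a}\,da\le\mu(\lambda')+2\eta.$$

On the other hand, any $B$ items of $P$ have value at least $1-\eta$.

We next show that a fixed query $S$ receives the answer $z_0(S)=1-e^{-\min\{s,M\}}$ with probability $1-e^{-\Omega(n)}$. By monotonicity and the truncation in $z$, it suffices to consider $s\le M$. By Hoeffding's inequality for sampling without replacement, $s_P\le\eta$ and $s_T\le\lambda's+\eta$ hold with this probability. Then $s_T\le\lambda's'+2\eta$, where $s'=s_T+s_Y$.

If $s_T\le\lambda'a+2\eta$, the outer minimum in $f$ equals $\min\{a,s'\}$. Otherwise $s'>a$ and

$$s_Y+\lambda'a+2\eta\ge(1-\lambda')s'+\lambda'a\ge a,$$

so it again equals $\min\{a,s'\}$. Thus $f(S)=1-e^{-s'}$, and $z(S)=z_0(S)$.

Fix the random choices of an algorithm and run it on $z_0$. Its queries and its output $x$ do not depend on the partition. If it makes at most $e^{c_1n}$ queries, for a small constant $c_1>0$, then it has the same run on $z$ with probability $1-e^{-\Omega(n)}$.

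If $x$ removes at most $\beta k\le(1-\eta)n$ items, then the expected number of surviving items of $P$ is at least $\eta\nu n=2B$. At least $B$ of them survive with probability $1-e^{-\Omega(n)}$. In that event,

$$\frac{\Phi(x)}{\Phi^*}\ge\frac{1-\eta}{\mu(\lambda+\eta)+2\eta},$$

which exceeds $\alpha$ for small $\eta$. ∎

## 5 Conclusion

With the true budget, one single level problem approximates the games studied here within $e/(e-1)$. Polynomially many cannot do better unless the polynomial hierarchy collapses. Stronger cuts can still be valuable in practice, but a better worst-case guarantee requires further structure, such as geometric coverage. For value-query algorithms, Theorems 4 and 5 give the complete trade-off between budget and objective value.

Two questions remain open. The first is the exact solver-based threshold for $\beta>1$, which lies between $1/h(\lambda)$ and $1/(1-\delta e^{-\delta})$. The second is whether Theorem 4 extends to followers with a matroid constraint or several knapsack constraints.
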